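# A Half-Integer Convergence Exponent for Random Projections onto Convex Sets with a Common Ball

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the random projection method for a possibly infinite collection of closed convex sets, sampled independently from an arbitrary distribution. We assume only that the sets contain a common ball of radius $\delta$ whose center is within $\kappa\delta$ of the initial point. Let $n$ be the dimension and $d=\min\{n,\lfloor\kappa^2\rfloor\}$. We bound the probability that the $k$th iterate is farther than $\epsilon\delta$ from a fresh set by $(\log(1/\epsilon))^\gamma/k$, up to a power of $\log k$ and a constant depending on $n$ and $\kappa$. The exponent is $\gamma=d-1$ for half-spaces in $\mathbb R^n$, $\gamma=d-\frac12$ for general convex sets in $\mathbb R^n$, and $\gamma=d$ in an infinite-dimensional Hilbert space. When $\kappa^2>d$, we show that none of these exponents can be lowered, assuming $n\ge3$ for the second.

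**Index Terms—** Convex feasibility, random projection, interior point, distribution-free rate.

## I. INTRODUCTION

We consider the problem of finding a point that nearly lies in most members of a large or infinite collection of closed convex sets, when the collection can only be sampled. Such problems arise in robust control, semi-infinite programming and learning. The simplest approach is the random projection method, which draws a set, projects on it, and forgets it. Our aim is to determine how fast it converges when nothing is known about the sampling distribution.

For finitely many sets with a common ball, Nedić [11] proved that the expected squared distance to the intersection contracts by the factor $1-p_{\min}/\kappa^2$ per iteration, where $p_{\min}$ is the smallest sampling probability. This gives nothing for infinite collections. Later work [12], [10], [9] replaces $p_{\min}$ by linear regularity, namely $\mathsf E[\mathrm{dist}^2(x,X_\omega)]\ge c\,\mathrm{dist}^2(x,X)$, where $X$ consists of the points lying in the random set $X_\omega$ almost surely. Unless $X$ is the whole space, this condition fails whenever each point lies on the boundary of $X_\omega$ with probability zero. Indeed, $\Pr\{x\notin X_\omega\}$ then tends to zero as $x$ approaches $X$ along a normal.

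We keep the common ball and drop every assumption on the distribution. Progress is measured by the probability $P_k(\epsilon)$ that the iterate $x_k$ is farther than $\epsilon\delta$ from a fresh set. With $L=\lceil\log_2(1/\epsilon)\rceil$ and $d=\min\{n,\lfloor\kappa^2\rfloor\}$, we prove that

$$P_k(\epsilon)\le C\,(\ln k)^{3d}\,\frac{L^\gamma}{k}.$$

When $\kappa^2>d$ and $\epsilon$ is small, we also prove the following worst-case lower bounds. The constants $C$ and $c$ depend only on $n$ and $\kappa$.

| Sets | $\gamma$ | Lower bound on $P_k(\epsilon)$ |
|---|---|---|
| half-spaces, $n<\infty$ | $d-1$ | $c\min\{1,L^\gamma/k\}$ |
| convex sets, $n<\infty$ | $d-\frac12$ | $cL^\gamma/(k(\ln k)^{3/2})$, for $n\ge3$ and $k\ge L^{d(d+1)}$ |
| half-spaces or convex sets, $n=\infty$ | $d$ | $c\min\{1,L^\gamma/k\}$ |

The main contribution is the exact value of these exponents, and above all the half-integer one. The part $d-1$ comes from cascades in which a rarely sampled set disturbs more frequently sampled ones. At the bottom of a cascade all steps form acute angles, so a satisfied constraint stays satisfied. An entropy argument shows that this last level costs only a factor $\sqrt L$ in finite dimension. A tree construction in $\mathbb R^3$ shows that the square root is correct.

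Our error criterion is the one used by Renegar and Zhou [15]. Their iteration bound is of order $\epsilon^{-2}$ in general. It becomes logarithmic in $1/\epsilon$ under a linear growth condition that must hold with a fixed positive probability. The last-iterate mean-square bounds of [1], [16] need no regularity, and [16] gives $P_k(\epsilon)=O((\ln k)^3/(k\epsilon^2))$. The classical finite-length property of Fejér monotone sequences under an interior point condition (see [3]) gives $O(1/(k\epsilon))$ on average over the iterates. Thus, under our assumptions, the earlier bounds are polynomial in $1/\epsilon$.

The interior point condition goes back to [7]. With it, Polyak [14] obtains finitely many corrections for a modified method that steps beyond the sampled set. The scenario approach [5] attains violation probability of order $n/k$ by storing all samples. The closest precedent for our dependence on $\epsilon$ is due to Güntürk and Thao [8], who prove root-exponential decay of the sorted step lengths for finitely many subspaces in arbitrary order (see also [4]). Among our tools, the comparison with a trajectory from which a block of samples is deleted appears in [16], the counting of obtuse vectors is in the spirit of [13], and barycentric spanners are from [2].

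Section II gives the setting and two geometric lemmas. Section III proves the upper bound and extends it to collections with outliers. Section IV proves the lower bounds, and Section V lists what remains open.

**Notation.** The space is $\mathbb R^n$ or, when $n=\infty$, a separable Hilbert space. We write $\Pi_Y[x]$ for the projection on a closed convex set $Y$, and $(s,t]$ for an interval of integers. The positive constants $c$ and $C$ may change from line to line. They depend only on $\kappa$ and, when it is finite, on $n$.

## II. PROBLEM, METHOD, BASIC RELATIONS

Let $\{X_i,\ i\in\mathscr I\}$ be closed convex sets indexed by a standard Borel space, with $i\mapsto\Pi_{X_i}[x]$ measurable for each $x$. Let $\omega$ be a random index. The method is

$$x_k=\Pi_{X_{\omega_k}}[x_{k-1}]\qquad\text{for }k\ge1.\tag{1}$$

*Assumption 1:* The indices $\omega,\omega_1,\omega_2,\ldots$ are independent and identically distributed.

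*Assumption 2:* Every $X_i$ contains the ball with center $\bar x$ and radius $\delta>0$. The point $x_0$ is deterministic, and $\|x_0-\bar x\|\le\kappa\delta$ with $\kappa\ge1$.

For $0<\epsilon\le1/2$, we let

$$P_k(\epsilon)=\Pr\{\mathrm{dist}(x_k,X_\omega)>\epsilon\delta\},\qquad L=\lceil\log_2(1/\epsilon)\rceil,\qquad d=\min\{n,\lfloor\kappa^2\rfloor\}.$$

We put $\gamma=d-1+\beta$, where $\beta=0$ for half-spaces in finite dimension, $\beta=\frac12$ for general sets in finite dimension, and $\beta=1$ when $n=\infty$.

In the proofs of Sections II and III, we normalize $\bar x=0$ and $\delta=1$. For $s<t$, define

$$g_t=x_{t-1}-x_t,\qquad \mathrm{len}(s,t)=\sum_{s<i\le t}\|g_i\|,\qquad D(s,t)=\mathrm{dist}(x_s,X_{\omega_t}).$$

Then $P_k(\epsilon)=\Pr\{\|g_{k+1}\|>\epsilon\}$ and $D(s,t)\le\mathrm{len}(s,t)$. We use the nonexpansiveness of projections and the following consequence of their variational characterization: if $g=x-\Pi_Y[x]$, then

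$$\langle g,\,y-\Pi_Y[x]\rangle\le\|g\|\,\mathrm{dist}(y,Y)\qquad\text{for all }y.\tag{2}$$

*Lemma 1:* Let Assumption 2 hold. Then, surely, $\langle g_t,x_t\rangle\ge\|g_t\|$ and $\|x_t\|\le\kappa$. Moreover, for $s<t$,

$$\mathrm{len}(s,t)\le\kappa^2,\qquad \mathrm{len}(s,t)\le\kappa\|x_s-x_t\|,\qquad \mathrm{len}(s,t)\le2\kappa^2\max_{s<i\le t}D(s,i).$$

*Proof:* The first claim is (2) with $y=g_t/\|g_t\|$. It gives $\|x_s\|^2-\|x_t\|^2\ge2\,\mathrm{len}(s,t)$, which implies the norm bound and the first two length bounds. By (2),

$$\|x_s-x_i\|^2-\|x_s-x_{i-1}\|^2\le2\langle g_i,x_s-x_i\rangle\le2\|g_i\|D(s,i).$$

Hence $\|x_s-x_t\|^2\le2\,\mathrm{len}(s,t)\max_iD(s,i)$. The second length bound now yields the third. ∎

*Lemma 2:* There is $\sigma\in(0,1/2)$, depending only on $\kappa$, with the following property. If $\|u\|\le\kappa$, and unit vectors $v_1,\ldots,v_q$ satisfy $\langle v_i,u\rangle\ge1-\sigma$ and $\langle v_i,v_j\rangle\le\sigma$ for $i\ne j$, then $q\le d$.

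*Proof:* The Cauchy–Schwarz inequality for $\langle\sum v_i,u\rangle$ gives $q(1-\sigma)^2\le\kappa^2(1+(q-1)\sigma)$. For small $\sigma$, this excludes $q=\lfloor\kappa^2\rfloor+1$, and hence any larger $q$.

Suppose that the vectors are linearly dependent. Since every $\langle v_i,u\rangle$ is positive, we can write $w=\sum_I\lambda_iv_i=\sum_J\lambda_jv_j$ with positive coefficients and disjoint nonempty $I,J$. Then

$$\frac{(1-\sigma)^2}{\kappa^2}\sum_I\lambda_i\sum_J\lambda_j\le\|w\|^2\le\sigma\sum_I\lambda_i\sum_J\lambda_j,$$

which is impossible for small $\sigma$. Thus $q\le n$. ∎

We fix this $\sigma$ from now on.

## III. CONVERGENCE RATE

### A. Steps in an Acute Cone

The three values of $\beta$ originate in the following result.

*Proposition 1:* Let Assumptions 1 and 2 hold. Let $\mathscr C$ be a closed convex cone such that $\langle v,v'\rangle\ge\sigma\|v\|\|v'\|$ for all $v,v'\in\mathscr C$. Then, for $T\ge1$,

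$$\Pr\{g_1,\ldots,g_T\in\mathscr C,\ \|g_T\|>\epsilon\}\le CL^\beta/T.$$

*Proof:* **Step 1: monotonicity.** Replace each $X_i$ by the closure of $X_i+\mathscr C^\circ$, where $\mathscr C^\circ$ is the polar cone. This does not change any step lying in $\mathscr C$. The new sets contain the unit ball, and all their outer normals lie in $\mathscr C$. A half-space either is unchanged or becomes the whole space. It therefore suffices to bound $\Pr\{\|g_T\|>\epsilon\}$ for the new sets.

Every step now lies in $\mathscr C$, so

$$\langle w,x_s-x_t\rangle\ge\sigma\,\mathrm{len}(s,t)\qquad\text{for all unit }w\in\mathscr C.\tag{3}$$

If $x_t\notin X_i$, take $w$ in the direction of $x_t-\Pi_{X_i}[x_t]$ and use (2). We obtain, for every $i$,

$$\mathrm{dist}(x_t,X_i)\le\max\{0,\ \mathrm{dist}(x_s,X_i)-\sigma\,\mathrm{len}(s,t)\}.\tag{4}$$

In particular, $V(x)=\Pr\{\mathrm{dist}(x,X_\omega)>\epsilon\}$ is nonincreasing along trajectories.

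**Step 2: reduction to a fixed decrease.** Let $V(x_0)>0$, and let $Q$ be the law of $\omega$ conditioned on $\mathrm{dist}(x_0,X_\omega)>\epsilon$. Let $\tau_1<\tau_2<\cdots$ be the times at which the sample satisfies this condition, with $\tau_0=0$. Put $\xi_j=\omega_{\tau_j}$ and $y_j=x_{\tau_j}$. Then $\xi_{j+1}$ has law $Q$ and is independent of the history up to $\tau_j$. Also,

$$\mathrm{len}(\tau_j,\tau_{j+1})\ge\mathrm{dist}(y_j,X_{\xi_{j+1}}).\tag{5}$$

We claim that there is an integer $N\le CL^\beta$, the same for all $\|x_0\|\le\kappa$, such that $z=y_{2N}$ satisfies

$$\mathsf E[V(z)]\le0.99\,V(x_0).\tag{6}$$

Granting (6), a run of mean duration $2N/V(x_0)$ multiplies $V$ by at most $0.995$ with probability at least $1/200$. Repeating such runs, we see that $V(x_t)$ spends expected time $O(N/v)$ in $(0.995v,v]$. Hence it reaches $[0,v]$ in expected time at most $CN/v$, from any starting point of norm at most $\kappa$. Markov's inequality and the Markov property give $\Pr\{V(x_t)>v\}\le2e^{-ctv/N}$. Integration over $v$ yields $\mathsf E[V(x_t)]\le CN/(t+1)$, which proves the proposition.

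**Step 3: proof of (6) for $\beta=1$.** The $Q$-median of $\mathrm{dist}(y_j,X_i)$ starts at a value at most $\kappa$ and never increases. By (4) and (5), each increment of $j$ multiplies it by at most $1-\sigma$ with conditional probability at least $1/2$. After $CL$ increments, it is at most $\epsilon$ with probability at least $1/2$. Thus $\mathsf E[V(z)]\le\frac34V(x_0)$.

**Step 4: three likely events in finite dimension.** Let $N=\lceil C_1L^\beta\rceil$ with $C_1$ large, and suppose that (6) fails. For an independent $\xi$ with law $Q$, this means that

$$\Pr\{\mathrm{dist}(z,X_\xi)\le\epsilon\}<0.01.\tag{7}$$

Put $m=100n$, $R=2n/\sigma$, $\rho=(\epsilon/\kappa^2)^{100/N}$ and $H_j=\mathrm{len}(\tau_j,\tau_{2N})$. Draw test indices $\zeta_1,\ldots,\zeta_m$ from $Q$, independently of each other and of the trajectory. Let $\nu(x,i)$ be the unit vector along $x-\Pi_{X_i}[x]$, with $\nu(x,i)=0$ if $x\in X_i$. For $0\le j<N$, consider the following events.

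- (E1) $H_{j+1}\ge\rho H_j$.
- (E2) $\mathrm{dist}(z,X_{\zeta_i})\le H_N/R$ for all $i\le m$.
- (E3) $z\notin X_\xi$, and $\nu(z,\xi)$ is a linear combination of at most $n$ of the vectors $\nu(z,\zeta_i)$, with coefficients in $[-1,1]$.

By (4), (5) and (7), we have $H_N>\epsilon$ with probability at least $0.99$. Since $H_0\le\kappa^2$, at most $N/100$ indices $j$ then violate (E1). So (E1) fails with probability at most $0.02$, on average over $j$.

For (E2), let $q_l$ be the least $q\ge0$ with $Q\{i:\mathrm{dist}(y_l,X_i)>q\}\le1/(100m)$. These numbers are nonincreasing. By (5), we have $\mathrm{len}(\tau_l,\tau_{l+1})\ge q_l$ with conditional probability at least $1/(100m)$. For large $C_1$, this occurs for at least $R$ values $N\le l<2N$ with probability at least $0.99$, and then $H_N\ge Rq_{2N}$. All test sets are within $q_{2N}$ of $z$ with probability at least $0.99$. So (E2) fails with probability at most $0.02$.

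For (E3), choose among any $m+1$ vectors a basis of their span having maximal volume. By Cramer's rule, it represents all of them with coefficients in $[-1,1]$. Hence at most $n$ of the vectors have no such representation by the others. By exchangeability and (7), event (E3) fails with probability at most $0.01+n/(m+1)\le0.02$.

**Step 5: two trajectories with the same test normals.** For general sets, partition the unit ball into at most $(C/\rho)^n$ cells of diameter at most $\rho/(2R)$. Let $Z$ list the cells containing $\nu(z,\zeta_1),\ldots,\nu(z,\zeta_m)$. For half-spaces, let $Z$ list the test sets that do not contain $z$. The entropy of $Z$ is at most $C(1+L/N)$ in the first case and at most $C$ in the second. In both cases, it is at most $10^{-4}N$ when $C_1$ is large. This is where $N\ge C_1\sqrt L$ is needed for general sets.

Let $\mathscr G_j$ be generated by the test indices and the history up to $\tau_j$. By the chain rule, the mutual informations $I(\xi_{j+1};Z\mid\mathscr G_j)$, $j<N$, sum to at most the entropy of $Z$. Pinsker's inequality bounds total variation by the square root of half the relative entropy (see [6]). Therefore, on average over $j$, the expected total variation distance between $Q$ and the law of $\xi_{j+1}$ given $(\mathscr G_j,Z)$ is at most $0.01$.

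For each $j$, take a second trajectory, marked by primes, that is a conditionally independent copy of the first given $(\mathscr G_j,Z)$. The two have the same law, and they share $y_j$, the test indices and $Z$. By the preceding estimate, using $\xi=\xi'_{j+1}$ in (E3) raises its average failure probability by at most $0.01$. The same holds with the roles exchanged. The total average failure probability is at most $0.14$. So, for some $j$ and some outcome, both trajectories satisfy (E1)–(E3), each using the other's $(j+1)$st index as $\xi$.

By symmetry, assume that $H:=H'_{j+1}\ge H_{j+1}$. By (E1),

$$\|z-z'\|\le H_j+H_j'\le2H/\rho.$$

Write $\nu_i=\nu(z,\zeta_i)$ and $\nu_i'=\nu(z',\zeta_i)$. Since $Z=Z'$, we have $\|\nu_i-\nu_i'\|\le\rho/(2R)$, with $\nu_i=\nu_i'$ for half-spaces. By (2) and (E2),

$$\langle\nu_i,z'-z\rangle\le H/R,\qquad\langle\nu_i',z-z'\rangle\le H/R.$$

It follows that $|\langle\nu_i,z-z'\rangle|\le2H/R$ for every $i$. For $w=\nu(z,\xi'_{j+1})$, event (E3) then gives

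$$\langle w,z-z'\rangle\le2nH/R=\sigma H.$$

On the other hand, $w$ strictly separates $z$ from $X_{\xi'_{j+1}}$, and this set contains $y'_{j+1}$. So (3) gives $\langle w,z-z'\rangle>\langle w,y'_{j+1}-z'\rangle\ge\sigma H$. This contradiction proves (6). ∎

### B. Activity in a Prescribed Window

Next, we show that a sizable part of the motion is unlikely to occur in a short window chosen in advance.

*Lemma 3:* Let Assumptions 1 and 2 hold. For $T\ge1$ and $0<\lambda\le\ell$,

$$\Pr\{\mathrm{len}(0,T)\le\ell,\ \|g_{T+1}\|>\lambda\}\le50\kappa(\ell/\lambda)^2/T.$$

*Proof:* Let $P$ be this probability, $b=\lceil4\ell/\lambda\rceil$ and $h=\lfloor T/b\rfloor$. Take $b$ disjoint blocks of $h$ consecutive times in $(0,T]$. On the event in question, at least half of the blocks have path length at most $\lambda/2$.

Fix $p\in\{0,\ldots,h\}$. Choose a block uniformly and independently of the samples, and delete its first $p$ samples. The remaining sequence is still i.i.d. If the block has path length at most $\lambda/2$, nonexpansiveness places the new $x_{T-p}$ within $\lambda/2$ of the old $x_T$. Therefore

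$$P/2\le\Pr\{\|x_{T-p}-x_0\|\le2\ell,\ \|g_{T-p+1}\|>\lambda/2\}.$$

By Lemma 1, at most $1+4\kappa\ell/\lambda$ of these events occur on one trajectory. Summing over $p$ and using $h+1>T/b$ proves the claim. ∎

Given an anchor time $S$ and $\lambda>0$, we call a later window $W=(a,b]$ *marked* if $\mathrm{len}(a,b)>\lambda$, or if $D(S,t)>\lambda$ for some $t\in W$.

*Lemma 4:* Let Assumptions 1 and 2 hold, and let $T$ be divisible by 4. Let $S$ be uniform on $\{0,\ldots,T/2-1\}$ and independent of the samples. For $W=(a,b]\subset(3T/4,T]$ and $0<\lambda\le\ell$,

$$\Pr\{\mathrm{len}(S,b)\le\ell,\ W\text{ is marked}\}\le C(\ell/\lambda)^2|W|/T.$$

*Proof:* If $\mathrm{len}(a,b)>\lambda$, Lemma 1 gives some $t\in W$ with $D(a,t)>\lambda/(2\kappa^2)$. We also have $\mathrm{len}(T/2,a)\le\ell$. Given the history up to $a$, the variable $D(a,t)$ has the law of $\|g_{a+1}\|$. So Lemma 3, started at time $T/2$, bounds this case by $C(\ell/\lambda)^2/T$ for each $t$.

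In the other case, some $t\in W$ satisfies $\lambda<D(S,t)\le\ell$, and $\|x_S-x_{T/2}\|\le\ell$. Condition on $S=s$, and move $\omega_t$ to position $s+1$. This permutation preserves the law of the samples. By nonexpansiveness, the permuted trajectory satisfies

$$\|g_{s+1}\|>\lambda,\qquad\|x_s-x_{T/2+1}\|\le2\ell.$$

By Lemma 1, a trajectory satisfies these relations for at most $2\kappa\ell/\lambda$ values of $s$. Averaging over $s$ gives the bound $4\kappa\ell/(\lambda T)$ for each $t$. Summing both bounds over $t\in W$ completes the proof. ∎

### C. The General Bound

*Proposition 2:* Let Assumptions 1 and 2 hold. Then, for all $k\ge2$ and $0<\epsilon\le1/2$, the iterates of method (1) satisfy

$$P_k(\epsilon)\le C(\ln k)^{3d}\,L^\gamma/k.$$

*Proof:* Let $K=k+1$, $J=\lfloor\log_2K\rfloor$ and $\eta=\sigma/(8\kappa^2)$. We may assume that $J\ge2$. Put $r_j=K-2^j$, $W_{-1}=\{K\}$, and $W_j=(r_{j+1},r_j]$ for $j\ge0$. For $2\le j\le J$, draw independent anchors $S_j$, uniform on $\{r_j,\ldots,r_{j-1}-1\}$ and independent of the samples.

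**Step 1: nested intervals.** Fix an outcome with $\|g_K\|>\epsilon$, and set $j_0=J$. We perform stage $a=0,1,\ldots$ as long as $j_a\ge2$ and $a<d$. Stage 0 has scale $\ell_0=\kappa^2$. For $a\ge1$, the scale $\ell_a$ is the power of two satisfying

$$\ell_a/2<\mathrm{len}(S_{j_a},K)\le\ell_a.$$

In stage $a$, we mark windows using the anchor $S_{j_a}$ and $\lambda=\eta\ell_a/J$. We let $j_{a+1}$ be the least index in $\{-1,\ldots,j_a-3\}$ of a marked window, or $j_a-2$ if there is none. Let $q\le d$ be the number of stages performed.

If $j_{a+1}\ge0$, write $t_a=r_{j_{a+1}}$. The interval $(t_a,K]$ consists of at most $J$ unmarked windows, so

$$\mathrm{len}(t_a,K)\le\eta\ell_a,\qquad D(S_{j_a},t)\le\eta\ell_a\quad\text{for }t\in(t_a,K].\tag{8}$$

Relation (8) for stage 0 shows that $\epsilon<\ell_a\le1$ for $a\ge1$. Each of these scales thus has at most $L$ possible values.

**Step 2: the last interval is acute.** Suppose that $j_q\ge2$, so that $q=d$. Put $u=x_{t_0}$ and $e_a=x_{S_{j_a}}-x_{t_a}$ for $1\le a<d$. By Lemma 1 and (8),

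$$\langle g_t,u\rangle\ge(1-\sigma)\|g_t\|\quad\text{for }t\in(t_0,K],\qquad\|e_a\|\ge\frac{\ell_a}{4\kappa}.$$

For $t\in(t_a,K]$, relations (2) and (8) give

$$\langle g_t,e_a\rangle=\langle g_t,x_{S_{j_a}}-x_t\rangle+\langle g_t,x_t-x_{t_a}\rangle\le2\eta\ell_a\|g_t\|\le\frac\sigma\kappa\|g_t\|\|e_a\|.$$

For $b>a$, the vector $e_b$ is a sum of steps from $(t_a,K]$ whose total length is at most $\kappa\|e_b\|$. Hence the $d-1$ vectors $e_a/\|e_a\|$ satisfy the hypotheses of Lemma 2.

Consider all unit vectors $v$ with $\langle v,u\rangle\ge1-\sigma$ and $\langle v,e_a\rangle\le\sigma\|e_a\|$ for every $a$. Any two of them have inner product greater than $\sigma$, since otherwise Lemma 2 would apply to $d+1$ vectors. The closed convex cone $\mathscr C$ that they generate is therefore admissible in Proposition 1. It contains every step in $(r_{j_q},K]$, and it is determined by the anchors and the samples up to $r_{j_q}$.

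**Step 3: counting.** There are at most $dJ^dL^{d-1}$ possible records $(j_1,\ldots,j_q,\ell_1,\ldots,\ell_{q-1})$. Fix one. If $j_{a+1}=j_a-2$, let $A_a$ be the sure event. Otherwise, let $A_a$ be the event that $W_{j_{a+1}}$ is marked and that the path from $S_{j_a}$ to the end of this window has length at most $\ell_a$. An outcome with the given record lies in every $A_a$.

Condition on the samples up to $r_{j_a}$ and the anchors of the earlier stages. These determine $A_0,\ldots,A_{a-1}$. By Lemma 4, the conditional probability of $A_a$ is at most $CJ^22^{j_{a+1}-j_a}$; this also holds for the sure event.

If $j_q\ge2$, Step 2 and Proposition 1 contribute a last conditional factor $CL^\beta2^{-j_q}$. If $j_q\le1$, the trivial factor 1 satisfies the same bound. The product telescopes to at most $CJ^{2d}L^\beta2^{-J}$. Summing over the records proves the result. ∎

Consequently, $P_k(e^{-k^a})\to0$ for every $a>0$ with $a\gamma<1$, uniformly over sampling distributions. The bound also extends to collections that need not have a common point.

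*Proposition 3:* Let Assumption 1 hold, let $\|x_0-\bar x\|\le\kappa\delta$, and let $0<p\le1/2$. Suppose that, with probability $1-p$, the set $X_\omega$ is drawn from a collection satisfying Assumption 2 and having exponent $\gamma$. Suppose that otherwise it is a nonempty closed convex subset of the ball of radius $\kappa\delta$ about $\bar x$. Then, for $k\ge2$,

$$P_k(\epsilon)\le CL^\gamma\left(p\,(\ln(1/p))^{3d+1}+\frac{(\ln k)^{3d}}k\right).$$

*Proof:* After a set of the second kind, the iterate is within $\kappa\delta$ of $\bar x$. Condition on the last such time and apply Proposition 2. With $B_j=CL^\gamma(\ln(j+2))^{3d}/(j+1)$, we obtain $P_k(\epsilon)\le p+\sum_{j<k}p(1-p)^jB_j+B_k$, and the claim follows. ∎

## IV. OPTIMALITY OF THE EXPONENTS

Throughout this section, we assume that $\kappa^2>d$ and take $\delta=1$. Choose $\vartheta>0$ with $(1+\vartheta)^2d<\kappa^2$. For small $\theta>0$, take unit vectors $a_1,\ldots,a_d$ with $\langle a_i,a_j\rangle=-\theta$ for $i\ne j$. Define $\bar x$ in their span by $\langle a_j,\bar x\rangle=-(1+\vartheta)$ for all $j$. Then

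$$\|\bar x\|^2=\frac{(1+\vartheta)^2d}{1-(d-1)\theta}.$$

Let $B$ be the unit ball about $\bar x$. We fix $\theta\le1/(10d)$ sufficiently small in terms of $\kappa$ and $d$. Then $\|x_0-\bar x\|\le\kappa$ whenever $\|x_0\|\le2\theta\sqrt d$, and

$$B\subset\{x:\langle w,x-y\rangle\le0\}\qquad\text{if }\|w-a_j\|\le3\theta\text{ and }\|y\|\le3\theta.\tag{9}$$

An *idle set* is a half-space containing the ball of radius $\kappa$ about $\bar x$. It never moves the iterate.

### A. Half-Spaces

*Proposition 4:* Let $\kappa^2>d$. Let $\gamma=d-1$ if $n<\infty$, and $\gamma=d$ if $n=\infty$. For every $k\ge1$ and every $\epsilon\le c$, there is a distribution on finitely many half-spaces, satisfying Assumption 2, for which

$$P_k(\epsilon)\ge c\min\{1,L^\gamma/k\}.$$

*Proof:* Give label $j$ to the set $\{x:\langle a_j,x\rangle\le0\}$. If $n=\infty$, replace the set with label 1 by $8k^2$ equally likely sets $\{x:\langle a_1+\theta f_i,x\rangle\le0\}$, where the $f_i$ are orthonormal and orthogonal to all $a_j$. With probability at least $3/4$, none of these is drawn twice by time $k$, and we work on that event.

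Write $r_j=\langle a_j,x\rangle$ for the residuals, and start in the span of the $a_j$ with all $r_j=\theta$. A sample with label $j$ sets $r_j$ to zero and adds $\theta r_j$ to the other residuals. The exception is label 1 when $n=\infty$, which multiplies $r_1$ by $\theta^2/(1+\theta^2)$ and adds $\theta r_1/(1+\theta^2)$ to the others. All residuals remain nonnegative.

If $\gamma=0$, it suffices to draw label 1 with probability $1/(k+1)$ and an idle set otherwise. So let $\gamma\ge1$ and $j_*=d+1-\gamma\in\{1,2\}$. For an integer $M\ge2$, put $\alpha=\min\{1,M^\gamma/k\}$. Give label $j$ probability $(\alpha/4)M^{-\max\{0,j-j_*\}}$, and put the remaining mass on an idle set.

Let $m_1=r_1$, and $m_j=r_1+r_j$ for $j\ge2$. Over an interval containing $N$ samples with label $j$, the quantity $m_j$ is multiplied by at least $(\theta/2)^{2N+1}$, for each $j\ge j_*$. This is immediate for $j=j_*=1$. For $j\ge2$, each label $j$ sample multiplies $m_j$ by at least $\theta$. Between such samples, $r_j$ does not decrease. Neither does $r_1$, until a label 1 sample adds at least $\theta r_1/2$ to $r_j$.

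Set $t_{j_*}=k$ and $t_{d+1}=0$. For $j_*<j\le d$, let $t_j$ be the last time up to $t_{j-1}$ with label $j$, or 0 if there is none. Let $N_j$ count the samples with label $j$ in $(t_{j+1},t_j]$. Reading the samples backward gives $\mathsf E[N_j]\le M+1$ for $j<d$. The choice of $\alpha$ gives $\mathsf E[N_d]\le M$.

At time $t_{j+1}>0$ we have $m_{j+1}=r_1\le m_j$, and at time 0 we have $m_j\ge\theta$. Hence, at time $k$,

$$m_{j_*}\ge\theta(\theta/2)^{\sum_j(2N_j+1)}.$$

By Markov's inequality, $m_{j_*}\ge e^{-CM}$ with probability at least $1/2$. A fresh set is then at distance at least $m_{j_*}/2$ with probability at least $\alpha/8$. Taking $M=\lfloor cL\rfloor$ completes the proof. ∎

### B. General Convex Sets

We first show how to replace one projection by many, using $m$ sets that may arrive in any order. The constants in the next lemma are absolute.

*Lemma 5:* Let $n\ge3$, $m\ge3$, $N\le m$ and $0<\mu\le c/m^2$. Let $x$ be a point, $w$ a unit vector and $h>0$. There are points $x_\pi$, indexed by the words $\pi$ of at most $N$ distinct letters from $\{1,\ldots,m\}$, with $x_\emptyset=x$ and the following properties.

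(a) Each step $x_\pi-x_{\pi i}$ has length at least $h\mu^{4N^2}$ and direction within $O(\mu)$ of $w$. Each $x_{\pi i}$ is within $O(\mu)h$ of $x-hw$.

(b) For any two such words $\pi i$ and $\pi'i$, we have $\langle x_\pi-x_{\pi i},\,x_{\pi'i}-x_{\pi i}\rangle\le0$.

*Proof:* Let $w_\emptyset=w$, $h_0=h$ and $h_{j+1}=4\mu^{2j+4}h_j$. For a word $\pi$ of length $j$, choose unit vectors $u_{\pi,1},\ldots,u_{\pi,m}$ orthogonal to $w_\pi$ that form a regular polygon centered at zero. Define

$$\nu_{\pi i}=w_\pi+\mu^{j+2}u_{\pi,i},\qquad x_{\pi i}=x_\pi-h_j\nu_{\pi i},\qquad w_{\pi i}=\frac{w_\pi-\mu^{j+1}u_{\pi,i}}{\sqrt{1+\mu^{2j+2}}}.$$

Part (a) follows from $h_j\ge h\mu^{j^2+3j}$ and summation of geometric series.

For (b), let the two words be distinct. Neither is a prefix of the other, so they begin with $\tau a$ and $\tau b$, respectively, where $a\ne b$. Let $j$ be the length of $\tau$, and write $u_a=u_{\tau,a}$, $u_b=u_{\tau,b}$. Then

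$$x_{\pi'i}-x_{\pi i}=h_j\mu^{j+2}(u_a-u_b)+(x_{\pi'i}-x_{\tau b})-(x_{\pi i}-x_{\tau a}).\tag{10}$$

We take the inner product of (10) with $\nu_{\pi i}$.

If $a=i$, the last term vanishes, and the first contributes at most $2h_j\mu^{2j+4}$. The middle term contains at least one step, since $b\ne i$. It contributes at most $-h_{j+1}/2$, so the total is nonpositive.

If $a\ne i$, then $\nu_{\pi i}=w_{\tau a}+O(\mu^{j+2})$, and the last two terms of (10) have norm $O(h_{j+1})$. Since $1-\langle u_a,u_b\rangle\ge8/m^2$, the total is at most $h_j\mu^{2j+3}(-4/m^2+O(\mu))<0$. ∎

Next, we construct a cascade whose landing points are exposed with a margin. This leaves room to insert the trees of Lemma 5 without using additional dimensions. For an integer $M\ge1$, define words of labels by

$$U_1=1,\qquad U_j=U_{j-1}\,(j\,U_{j-1})^M.$$

Write $U_d=j_1\cdots j_T$, where $T=2(M+1)^{d-1}-1$. Label 1 occupies exactly the odd positions. Put $\varphi=\theta^2/T$.

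*Lemma 6:* There are points $y_0=0$ and $y_t=y_{t-1}-s_tb_t$, $1\le t\le T$, with the following properties.

(a) We have $\|b_t-a_{j_t}\|\le\theta$, $\|y_t\|\le2\theta$, $s_t\ge e^{-CM}$, and $s_{t+1}\ge\theta s_t/2$.

(b) If $t\ne t'$ and $j_t=j_{t'}$, then $\langle b_t,y_{t'}-y_t\rangle\le-\frac\varphi8\|y_{t'}-y_t\|$ and $s_t\le C\|y_{t'}-y_t\|$.

(c) For each label $j<j_t$, there is $t'<t$ with $j_{t'}=j$ and $\|y_{t'}-y_{t-1}\|\le C2^{-M}s_t$.

*Proof:* Let $u=\sum_ja_j$, $a_j(t)=a_j-t\varphi u$, $b_t=a_{j_t}(t)$ and $s_0=\theta$. Let $p(t)$ be the previous position with label $j_t$, or $-1$ if there is none. Put $\Lambda_t=\sum_{p(t)<i<t}s_i$. If $p(t)=-1$, set $s_t=\theta\Lambda_t$. Otherwise, determine $s_t$ from

$$\langle a_{j_t}(t-\tfrac12),\ y_{p(t)}-y_t\rangle=0.\tag{11}$$

Up to errors $O(\theta^2)$, the inner products of the vectors $a_j(\cdot)$ equal 1 for equal labels and $-\theta$ for different labels. In both cases, therefore,

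$$\theta\Lambda_t/2\le s_t\le2\theta\Lambda_t.\tag{12}$$

(a) Relation (12) gives $s_{t+1}\ge\theta s_t/2$. Each $s_i$ occurs in at most $d$ of the sums $\Lambda_t$, so $\sum_{t\ge1}s_t\le\theta$ and $\|y_t\|\le2\theta$.

Let $t^-$ be the last position before $t$ with label at least $j_t$, or 0 if there is none. The sum $\Lambda_t$ contains $s_{t^-}$ or $s_{t^-+1}$, so $s_t\ge(\theta/2)^2s_{t^-}$. Iteration of $t\mapsto t^-$ meets each label at most $M$ times. Thus $s_t\ge\theta(\theta/2)^{2dM}$.

(b) We have $\langle u,b_i\rangle\ge1/2$ and $\|b_i\|\le2$. Hence, for $t<t'$,

$$\langle u,y_t-y_{t'}\rangle\ge\tfrac12\sum_{t<i\le t'}s_i\ge\tfrac14\|y_t-y_{t'}\|.\tag{13}$$

Together with (a), this proves the second assertion. For a position $i$ with label $j_t$ and $p(i)\ge1$, put $\Delta_i=y_{p(i)}-y_i$. By (11),

$$\langle b_t,\Delta_i\rangle=(i-\tfrac12-t)\,\varphi\,\langle u,\Delta_i\rangle.$$

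The vector $y_{t'}-y_t$ is either a sum of vectors $\Delta_i$ with $i\le t$, or a sum of vectors $-\Delta_i$ with $i>t$. In each case, (13) gives the first assertion.

(c) For $j_t=2$, take $t'=t-1$. For $j_t=l\ge3$, position $t$ follows a copy of $U_{l-1}$. That copy consists of blocks $0,\ldots,M$, each equal to $U_{l-2}$, separated by steps with label $l-1$. Let $\ell_q$ be the sum of the $s_i$ over block $q$, and let $c_q$ be the value of $s_i$ at the separator preceding it.

For $q\ge1$, every label in block $q$ also occurs in block $q-1$. So (12) gives

$$\ell_q\le2\theta d(\ell_{q-1}+c_q+\ell_q),\qquad c_{q+1}\le2\theta\ell_q\quad\text{(the latter for }q<M).$$

It follows that $\ell_q\le\frac14(\ell_{q-1}+c_q)$ and then that $\ell_M\le2^{-M}(\ell_0+c_1)\le2^{-M}\Lambda_t$. Every label below $l$ occurs in block $M$ or just before it. This proves (c). ∎

*Proposition 5:* Let $3\le n<\infty$ and $\kappa^2>d$. For every $\epsilon\le c$ and every $k\ge L^{d(d+1)}$, there is a distribution on finitely many closed convex sets, satisfying Assumption 2, for which

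$$P_k(\epsilon)\ge\frac{c\,L^{d-1/2}}{k\,(\ln k)^{3/2}}.$$

*Proof:* **Step 1: the sets.** Let $M$ be large, and put

$$m=M^{d+1},\qquad N=\lfloor\sqrt{M/\ln M}\rfloor,\qquad\mu=m^{-3}.$$

Both $\mu$ and $2^{-M}$ are $o(\varphi)$. For every $t$ with $j_t=1$, construct the tree of Lemma 5 with $x=y_{t-1}$ and $hw=s_tb_t$. All its steps have length at least $e^{-CM}$. They are therefore longer than $\epsilon$ for a suitable $M=\lfloor cL\rfloor\le L$.

For $i\le m$, let $Y_i$ be the convex hull of $B$ and all points $x_{\pi i}$ from all trees. For $2\le j\le d$, let $X_j$ be the convex hull of $B$ and all $y_t$ with $j_t=j$. Draw label $j$ with probability proportional to $m^{-(j-1)}$. Label 1 selects a uniformly random $Y_i$, and label $j\ge2$ selects $X_j$. Start at $y_0$.

**Step 2: their projections.** In every tree,

$$\Pi_{Y_i}[x_\pi]=x_{\pi i}.\tag{14}$$

To verify this, we check that $x_\pi-x_{\pi i}$ has nonpositive inner product with $v-x_{\pi i}$ for each generator $v$ of $Y_i$. For $v\in B$, this is (9). For $v$ in the same tree, it is Lemma 5(b). If the two trees are at positions $t\ne t'$, Lemmas 5(a) and 6(b) bound the inner product with the unit step direction by $(-\varphi/16+C\mu)\|y_{t'}-y_t\|<0$.

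Similarly, (9) and Lemma 6(b) show that, for $j_t\ge2$,

$$\|x-y_{t-1}\|\le\varphi s_t/8\quad\Longrightarrow\quad\Pi_{X_{j_t}}[x]=y_t.\tag{15}$$

**Step 3: the trajectory follows the cascade.** Divide the samples into rounds $t=1,\ldots,T$. If $j_t=1$, the round takes $N$ samples, and it succeeds if they are distinct sets $Y_i$. If $j_t\ge2$, the round ends at the first label that is at least $j_t$, and it succeeds if this label equals $j_t$.

Each round fails with probability at most $3M/m$. The expected total duration is at most $T(N+2m^{d-1})=o(m^d)$. So, with probability at least $1/2$, all rounds succeed and finish by time $m^d\le k$.

On this event, we claim that each round with $j_t=1$ starts at $y_{t-1}$. This holds for $t=1$. If it holds for $t$, then by (14) the round makes $N$ steps longer than $\epsilon$ and ends within $C\mu s_t$ of $y_t$. By Lemmas 5(a), 6(a) and 6(c), every set with label below $j_{t+1}$ is within $C(\mu+2^{-M})s_{t+1}$ of that endpoint. The last bound of Lemma 1 then keeps the trajectory within $C(\mu+2^{-M})s_{t+1}$ of $y_t$ until label $j_{t+1}$ arrives. By (15), round $t+1$ ends exactly at $y_{t+1}$, which proves the claim.

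There are $(M+1)^{d-1}$ rounds with label 1. Hence, for this distribution,

$$\Sigma:=\sum_{j=0}^kP_j(\epsilon)\ge\tfrac12N(M+1)^{d-1}\ge\frac{cL^{d-1/2}}{\sqrt{\ln L}}.$$

**Step 4: a prescribed iterate.** Use this distribution with probability $\alpha$ and an idle set otherwise. The violation probability at time $k$ becomes

$$F(\alpha)=\alpha\sum_{j=0}^k\binom kj\alpha^j(1-\alpha)^{k-j}P_j(\epsilon).$$

The beta integral gives $\int_0^1F(\alpha)\,d\alpha/\alpha=\Sigma/(k+1)$. Since $F(\alpha)\le\alpha$, the range $\alpha<1/(k+1)$ contributes at most $1/(k+1)$. Thus some $\alpha$ satisfies

$$F(\alpha)\ge\frac{\Sigma-1}{(k+1)\ln(k+1)}.$$

The result follows because $\ln L\le\ln k$. ∎

Take $k=L^{d(d+1)}$ and let $\epsilon\to0$. Under their hypotheses, Propositions 4 and 5 show that Proposition 2 becomes false with any smaller exponent of $L$, whatever power of $\ln k$ is allowed.

## V. DISCUSSION

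A common ball alone forces the random projection method to approach most sets at a stretched-exponential rate, for every sampling distribution. When $\kappa^2>d$, we found the exact exponent of $\log(1/\epsilon)$ for half-spaces, for general convex sets with $n\ge3$, and for Hilbert space.

Several cases remain open. For general sets in the plane with $\kappa^2>d$, we only know that the exponent lies between $d-1$ and $d-\frac12$. We have not proved optimality when $\kappa^2$ is an integer not exceeding $n$. Proposition 5 requires $k\ge L^{d(d+1)}$, so it does not show that the half-integer exponent is optimal at constant violation probability. Finally, our constants and powers of $\ln k$ are large, and the results should be read as statements about the high-accuracy regime for fixed $n$ and $\kappa$.

## REFERENCES

[1] A. Attia, M. Schliserman, U. Sherman, and T. Koren, *Fast last-iterate convergence of SGD in the smooth interpolation regime*, arXiv:2507.11274, 2025.

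[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, Journal of Computer and System Sciences **74** (2008), 97–114.

[3] H.H. Bauschke and P.L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.

[4] H.H. Bauschke and T.T. Tung, *The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples*, arXiv:2601.07002, 2026.

[5] G. Calafiore and M.C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Mathematical Programming **102** (2005), 25–46.

[6] R.M. Gray, *Entropy and information theory*, 2nd ed., Springer, 2011.

[7] L.G. Gubin, B.T. Polyak, and E.V. Raik, *The method of projections for finding the common point of convex sets*, U.S.S.R. Computational Mathematics and Mathematical Physics **7** (1967), no. 6.

[8] C.S. Güntürk and N.T. Thao, *Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements*, Pure and Applied Functional Analysis **8** (2023), 519–532.

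[9] N. Hermer, D.R. Luke, and A. Sturm, *Random function iterations for consistent stochastic feasibility*, arXiv:1808.05426, 2018.

[10] I. Necoara, P. Richtárik, and A. Patrascu, *Randomized projection methods for convex feasibility: conditioning and convergence rates*, SIAM Journal on Optimization **29** (2019), 2814–2852.

[11] A. Nedić, *Random projection algorithms for convex set intersection problems*, Proceedings of the 49th IEEE Conference on Decision and Control, 2010.

[12] A. Nedić, *Random algorithms for convex minimization problems*, Mathematical Programming **129** (2011), 225–253.

[13] A.B.J. Novikoff, *On convergence proofs on perceptrons*, Proceedings of the Symposium on the Mathematical Theory of Automata, 1962, pp. 615–622.

[14] B.T. Polyak, *Random algorithms for solving convex inequalities*, Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, Elsevier, 2001, pp. 409–422.

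[15] J. Renegar and S. Zhou, *A different perspective on the stochastic convex feasibility problem*, arXiv:2108.12029, 2021.

[16] M. Schliserman and T. Koren, *Near-optimal last-iterate convergence of SGD in the smooth interpolation regime*, arXiv:2610.25469, 2026.
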